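# Beating Local Privacy with an Untrusted Server Is Equivalent to Key Agreement

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning with an untrusted server can be far more accurate than local differential privacy (DP) allows, provided that pairs of workers share secret seeds. We prove that the ability to create such secrets is also necessary. Take any efficient algorithm without prior secrets that is computationally private against an honest-but-curious server. If it explains more of the variance of a sum than the best local algorithm, by any constant factor above one, then it yields a key agreement protocol. This holds for polynomially many workers, rounds and dimensions. Consequently, the optimal error for learning a quadratic loss follows the local rate if key agreement does not exist, and the central rate, up to logarithms, if it does. We also treat arbitrary tasks of fixed size and arbitrary trusted setups.

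## 1 Introduction

In federated learning, $n$ workers keep their data and train a model by exchanging messages through a server. These messages can expose the data, and DP is the standard way to limit the exposure. The accuracy that remains depends heavily on who is trusted.

**Threat models.** Consider averaging $n$ unit vectors in $\mathbb R^d$, the basic step of distributed gradient descent. With a trusted server (central DP), the squared error is $\widetilde O(d/(n^2\varepsilon^2))$. Without one (local DP, or LDP), it is of order $d/(n\varepsilon^2)$ (Duchi et al., 2018; Duchi & Rogers, 2019).

Allouah, Guerraoui and Stephan (2025) approach the central rate with an untrusted server, even when some workers are malicious. Their algorithm, CafCor, uses *secret-based* local DP (SecLDP): each pair of workers holds a secret seed and derives from it noise terms that cancel. Secure aggregation relies on the same resource (Bonawitz et al., 2017). In both cases the seeds come from a public-key exchange.

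Would a weaker assumption do? A private algorithm may leak some information, and it need not reach the central rate to be useful. One could hope to gain a factor $\sqrt n$, or just one percent, from hash functions, commitments, or another tool that provides no shared secrets.

### 1.1 Contributions

We show that no such intermediate assumption exists for estimating sums.

**Algorithm.** We introduce SplitKey, which turns a private estimation algorithm into a key agreement protocol. Two parties split the workers at random and simulate them on slightly biased synthetic data. The output reveals the sum of the two biases more precisely than any efficient observer can learn their difference.

**A sharp threshold.** SplitKey succeeds as soon as the algorithm beats the exact local optimum by a factor $1+\gamma$, for any constant $\gamma>0$ (Theorem 4.2). Conversely, key agreement supplies the seeds of SecLDP. For learning, this gives a dichotomy between the local and central rates (Corollary 4.1). For unbiased counting, improving on the variance of randomized response by one percent already requires key agreement (Corollary 4.2).

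**Other tasks and setups.** For every task of fixed size and every fixed number of rounds, computational privacy offers nothing beyond LDP unless infinitely-often key agreement exists (Theorem 5.1). A trusted setup that gains more than a factor $k$ over LDP gives some worker secret channels to $k$ others (Proposition 5.1).

### 1.2 Related Work

Correlated noise is studied by Sabater et al. (2022), Allouah et al. (2024, 2025), Vithana et al. (2024) and Pathegama et al. (2026). These works take the shared randomness as given. Ishai et al. (2006) and Beimel et al. (2020) extract keys from one particular setup, the shuffler.

The lower bounds for local protocols (Beimel et al., 2008; Chan et al., 2012; Duchi & Rogers, 2019) concern unbounded observers. So do the Fisher information bounds of Barnes et al. (2020) and the exact optimality result of Asi et al. (2022). Vadhan (2017) asks for the minimal assumption under which computationally private protocols outperform information-theoretic ones.

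The closest answers concern two parties. Haitner et al. (2018) derive infinitely-often key agreement from accurate protocols for XOR. Goyal et al. (2016) and Haitner et al. (2019) derive oblivious transfer for that function. For the inner product, Haitner et al. (2022) derive key agreement, and Haitner et al. (2025) derive oblivious transfer at higher accuracy. These results do not cover sums, which two parties can estimate almost optimally by each adding noise. To our knowledge, the necessary assumption for multiparty sums and for convex learning was not known.

For a single count with error $o(\sqrt n)$, the reconstruction attack of Dinur and Nissim (2003) offers a route, in the spirit of Haitner et al. (2022). That route fails when $d/\varepsilon^2$ is large, because the error to beat then exceeds the fluctuations of the sum itself. We instead combine a Bessel inequality with the regularity lemma of Trevisan et al. (2009), advantage distillation in the style of Maurer (1993), and the amplification theorem of Holenstein (2005). Marcussen et al. (2025) use regularity in a similar way to analyze repeated experiments.

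## 2 Problem Statement

Worker $i\in[n]$ holds a record $x_i$ in a finite set $\mathcal X$. A record may be a whole local dataset. Workers have independent private coins and no prior secrets, and all traffic passes through the server. The server's view $\Pi$ consists of its coins and all messages. The output is a function of $\Pi$.

Everyone follows the protocol and nobody colludes. Our impossibility results therefore also apply to algorithms that must tolerate malicious or colluding workers.

All objects depend on a security parameter $\lambda$. *Efficient* means computable by randomized circuits of size polynomial in $\lambda$. We write $\mathrm{negl}$ for a quantity that is eventually below every inverse polynomial. Real numbers are handled with exponential precision, and the resulting negligible errors are omitted.

### 2.1 Differential Privacy

Two datasets are adjacent if they differ in one record. We use the indistinguishability-based notion of Mironov et al. (2009), the weakest of the standard computational notions.

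**Definition 2.1 (CompDP).** An algorithm is $\varepsilon$-CompDP if, for every polynomial $s$, there is a negligible $\nu$ such that
$$\mathbb P[T(\Pi(x))=1]\le e^\varepsilon\,\mathbb P[T(\Pi(x'))=1]+\nu(\lambda)$$
for all adjacent $x,x'$ and all circuits $T$ of size $s(\lambda)$.

Randomized rounding extends the inequality to tests with values in $[0,1]$. An algorithm is $(\varepsilon,\delta)$-LDP if the inequality holds for all tests, efficient or not, with $\delta$ in place of $\nu$.

### 2.2 Key Agreement

**Definition 2.2.** A *key agreement* is an efficient protocol in which Alice and Bob output the same bit with probability $1-\mathrm{negl}$, and no efficient eavesdropper guesses it with probability above $1/2+\mathrm{negl}$. It is *infinitely-often* if this holds along an infinite set of values of $\lambda$.

**Fact 2.1 (Holenstein, 2005).** Let $0<e_0<w_0\le1/2$ be constants. Suppose that, in an efficient protocol, the two output bits differ with probability at most $e_0$. Suppose also that, conditioned on their equality, every efficient eavesdropper guesses wrongly with probability at least $w_0$ for large $\lambda$. Then key agreement exists.

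Holenstein's condition is $2w_0>e_0/(1-e_0)$, which the above implies. The reduction treats each $\lambda$ separately, so it also applies along an infinite set.

### 2.3 Assumptions

**Assumption 2.1 (Polynomial size).** The quantities $n$, $d$, $\log|\mathcal X|$, $1/\varepsilon$ and $e^\varepsilon$ are polynomially bounded in $\lambda$.

**Assumption 2.2 (Sum estimation).** A public parameter $\omega$ is drawn, and then the records are drawn independently from a distribution $Q_\omega$. Both steps are efficient. An efficient map $\psi=\psi_\omega:\mathcal X\to\mathbb R^d$ satisfies $\|\psi\|\le1$ and $\mathbb E_{Q_\omega}\psi=0$.

The target is $U=\sum_i\psi(x_i)$. We measure an estimator $\hat U=\hat U(\omega,\Pi)$ by its *explained variance*
$$\mathcal V(\hat U)=\mathbb E\|U\|^2-\mathbb E\|U-\hat U\|^2=\mathbb E\big[2\langle\hat U,U\rangle-\|\hat U\|^2\big].$$
Projection onto the ball of radius $n$ can only increase $\mathcal V$, so we assume $\|\hat U\|\le n$. The local benchmark for one worker is
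$$\mathcal V_1=\mathbb E_\omega\,\mathcal V_1(\omega),\qquad \mathcal V_1(\omega)=\sup_R\ \mathbb E\,\big\|\mathbb E[\psi(x)\mid R(x)]\big\|^2,$$
where $x\sim Q_\omega$ and $R$ ranges over $(\varepsilon,0)$-LDP randomizers. Applying a near-optimal $R$ at every worker explains variance arbitrarily close to $n\mathcal V_1$.

## 3 Algorithm: SplitKey

SplitKey is built from an algorithm $\mathcal A$ and an estimator $\hat U$. A *run* begins with Alice publishing $\omega$, uniform signs $r\in\{\pm1\}^n$, a uniform coordinate $j\in[d]$ and a uniform sign $\xi$. Alice plays the workers with $r_i=1$ and Bob plays the others. Each draws records for their own workers. They then execute $\mathcal A$, publishing the server's coins and every message.

The public transcript of the run is $Z=(\omega,r,j,\xi,\Pi)$. Define
$$A=\xi\sum_{i:\,r_i=1}\psi_j(x_i),\qquad B=\xi\sum_{i:\,r_i=-1}\psi_j(x_i),\qquad S=\xi\,\hat U_j .$$
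Alice knows $A$, Bob knows $B$, and $S$ is public. Let $\mathbb P_0$ be the law of a run with records drawn from $Q_\omega$, and set
$$\sigma^2=\mathbb E_0S^2,\qquad J=\big(\mathbb E_0[S(A+B)]\big)^2/\sigma^2 .$$

> **Algorithm 1: SplitKey**
>
> **Input:** a constant $t>1$; a number of runs $N$; the bias $\tau=t/\sqrt{NJ}$.
>
> 1. Alice and Bob draw private uniform signs $a$ and $b$.
> 2. They perform $N$ independent runs. In each, Alice draws her records with density $1+\tau aA$ relative to the product of copies of $Q_\omega$. Bob draws his with density $1+\tau bB$.
> 3. They compute $Y=(S_1+\dots+S_N)/(\sigma\sqrt N)$.
> 4. If $|Y|\le1$, they *accept*: Alice outputs $a$ and Bob outputs $-b$. Otherwise they restart, for at most $\lambda$ trials.

We will have $\tau n\le1/4$, so Step 2 is efficient by rejection sampling. The numbers $\sigma$ and $J$ are hard-wired; they could also be estimated by simulation.

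## 4 Theoretical Analysis

We first bound what an observer learns about $A-B$. We then analyze SplitKey and derive the consequences for learning.

### 4.1 Privacy Analysis

Privacy allows the sum $U$ to be estimated accurately. Theorem 4.1, proved in Appendix A, shows that a randomly signed sum cannot be estimated better than under LDP.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\mathcal A$ be $\varepsilon$-CompDP. Let $r$ be independent uniform signs and $U_r=\sum_ir_i\psi(x_i)$. Every efficient $D=D(\omega,\Pi,r)$ satisfies*
$$\mathbb E\big[2\langle D,U_r\rangle-\|D\|^2\big]\le n\mathcal V_1+\mathrm{negl}.$$

The bound has the exact local constant, even when $\mathcal X$ is exponentially large.

### 4.2 Secrecy Analysis

The following is our main result. Its proof is in Appendix B.

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold, and let $\mathcal A$ be efficient and $\varepsilon$-CompDP. Suppose that, for a constant $\gamma>0$ and all large $\lambda$, an efficient estimator satisfies*
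$$\mathcal V(\hat U)\ge(1+\gamma)\,n\mathcal V_1\qquad\text{and}\qquad\mathcal V(\hat U)\ge1/\mathrm{poly}(\lambda).$$
*Then key agreement exists.*

In SplitKey, $Y$ is nearly Gaussian with mean $t(a+b)/2$ and unit variance. Alice and Bob therefore disagree with probability about $e^{-t^2/2}$. Theorem 4.1 limits the eavesdropper's signal to $t/\sqrt{1+\gamma}$, so her error is at least about $e^{-t^2/(2+2\gamma)}$. For large $t$ the second quantity is larger, and Fact 2.1 applies.

The threshold cannot be lowered, since local randomizers approach $n\mathcal V_1$ without any cryptography. The reduction also relativizes. By Impagliazzo and Rudich (1989), no relativizing construction from one-way functions can cross the threshold.

### 4.3 Privacy-Utility Trade-off

Let $\mathcal X=\{\pm1/\sqrt d\}^d$ and $\mathcal L(\theta)=\frac1{2n}\sum_i\|\theta-x_i\|^2$. This loss is smooth and strongly convex, with bounded gradients on the unit ball. The excess loss of $\hat\theta$ is $\frac12\|\hat\theta-\bar x\|^2$, where $\bar x$ is the average record. Both corollaries below assume $\varepsilon\le1$ and Assumption 2.1, and are proved in Appendix C.

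**Corollary 4.1.**

1. *If key agreement does not exist, then for infinitely many $\lambda$ every efficient $\varepsilon$-CompDP algorithm has worst-case expected excess loss above*
$$\frac1{200}\min\Big\{1,\frac d{n\varepsilon^2}\Big\}.$$
*The infinite set may depend on the algorithm.*
2. *If key agreement exists, an efficient $\varepsilon$-CompDP algorithm has expected excess loss $O\big(d\log^2\lambda/(n^2\varepsilon^2)\big)$.*

Thus an assumption that improves the order of the local rate at all also gives the central rate, up to logarithms.

For unbiased algorithms the constant is exact. Let $\varrho_{\rm loc}$ be the infimum of the worst-case variance over unbiased $(\varepsilon,0)$-LDP estimates of one point of $\mathcal X$. For $d=1$, this is the variance of randomized response.

**Corollary 4.2.** *Suppose an efficient $\varepsilon$-CompDP algorithm satisfies $\mathbb E\hat\theta=\bar x$ and $\mathbb E\|\hat\theta-\bar x\|^2\le(1-\gamma)\varrho_{\rm loc}/n$ on every dataset, for a constant $\gamma>0$. Then key agreement exists.*

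## 5 Other Tasks and Setups

The next result covers every task, including those unrelated to sums. In exchange, the instance is fixed as $\lambda$ grows and the key agreement is only infinitely-often. The proofs for this section are in Appendix D.

**Theorem 5.1.** *Suppose that infinitely-often key agreement does not exist. Fix $n$, $\varepsilon$, $\mathcal X$, a finite output set and a finite order of speakers, all independent of $\lambda$. Let $\mathcal A$ be efficient and $\varepsilon$-CompDP, and let $\beta>0$. For infinitely many $\lambda$, there is an $(\varepsilon,\beta)$-LDP algorithm with the same workers and order of speakers whose output is within total variation distance $\beta$ of that of $\mathcal A$ on every dataset.*

Finally, let $\mathcal A$ use an arbitrary *setup*, such as a shuffler, trusted hardware or a dealer of correlated noise. We assume only that the setup can be invoked repeatedly and independently. Here computation is unrestricted, and the secrets obtained belong to individual workers.

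**Proposition 5.1.** *Suppose the server's view is $(\varepsilon,0)$-DP and $\mathcal V(\hat U)\ge(k+\gamma)\,n\mathcal V_1>0$, where $k\ge1$ is an integer and $\gamma>0$. Then some worker can send a bit to any of $k$ other workers while the server's view stays independent of that bit. Error probability $\beta$ requires $O\big((nd/(\gamma\mathcal V_1))^2\log(1/\beta)\big)$ executions of $\mathcal A$.*

## 6 Conclusion

Pairwise secrets were introduced as a convenient substitute for a trusted server. Our results show that any method that beats local privacy for sums can itself generate secrets.

Three questions remain. Does Theorem 4.2 hold when $\gamma$ is only inverse polynomial? Does Theorem 5.1 extend to numbers of workers and rounds that grow with $\lambda$? How many secret bits does a given accuracy require?

## Organization of the Appendix

Appendices A and B prove Theorems 4.1 and 4.2. Appendix C derives the two corollaries. Appendix D proves the results of Section 5.

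## A Privacy Analysis: Proof of Theorem 4.1

We begin with a single worker.

**Lemma A.1.** *For every efficient $V=V(\omega,\Pi)\in\mathbb R^d$ and every index $i=i(\lambda)$,*
$$\mathbb E\big[2\langle V,\psi(x_i)\rangle-\|V\|^2\big]\le\mathcal V_1+\mathrm{negl}.$$

*Proof.* Let $F(v,x)=\|\psi(x)\|^2-\|\psi(x)-v\|^2$. Projecting $v$ onto the unit ball can only increase $F$. We may thus assume $\|V\|\le1$, so that $-3\le F\le1$. The range $\mathcal O$ of $V$ has size at most $2^{\mathrm{poly}(\lambda)}$.

Fix $\omega$ and the records of the other workers. All circuit sizes below are bounded independently of these choices. We restrict $x$ to the support of $Q_\omega$, and $\mathbb E_x$ denotes expectation under $Q_\omega$.

**A dual certificate.** Consider the linear program that maximizes $\mathbb E_x\sum_{v\in\mathcal O}R(v|x)F(v,x)$ over $(\varepsilon,0)$-LDP kernels $R$. Its value is at most $\mathcal V_1(\omega)\le1$, because the conditional mean is the best estimator.

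Dualize the constraints $\sum_vR(v|x)=1$. Strong duality gives a function $g$ with $\mathbb E_xg\le\mathcal V_1(\omega)$ and
$$\mathbb E_x\big[w(x)\,(F(v,x)-g(x))\big]\le0\qquad\text{for all }v\in\mathcal O\text{ and }w:\mathcal X\to[1,e^\varepsilon].$$

Let $\eta\le1$ be an inverse polynomial. Put $G=F-g-\eta$, with positive and negative parts $G_\pm$, and let $m_\pm(v)=\mathbb E_xG_\pm(v,x)$. Taking $w=e^\varepsilon$ where $G>0$ and $w=1$ elsewhere gives
$$e^\varepsilon m_+(v)+\eta\le m_-(v).\tag{1}$$
Also $m_-(v)-m_+(v)=\|v\|^2+\mathbb E_xg+\eta\le3$. With (1), this yields $m_+\le3/\varepsilon$ and $\mathbb E_x|G(v,x)|\le3+6/\varepsilon$. Changing $v$ changes $G$ by at most $4$. Hence $K(x)=\max_v|G(v,x)|$ satisfies $\mathbb E_xK\le7+6/\varepsilon$.

**An efficient normalizer.** Fix $v_0\in\mathcal O$. The difference $m_-(v)-m_-(v_0)$ is the mean of a function bounded by $4$. By Hoeffding's inequality and a union bound over $\mathcal O$, some polynomial-size sample of records estimates it within $\eta/4$ for all $v$.

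Hard-wire $m_-(v_0)$ and the values of $\psi$ and $g$ on this sample. They need polynomially many bits, since $\mathbb E_x|g|$ is polynomially bounded and every point of the support has probability at least $2^{-\mathrm{poly}(\lambda)}$. Subtracting $\eta/4$ from the estimate gives an efficient $\hat m$ with $m_--\eta/2\le\hat m\le m_-$. By (1),
$$e^\varepsilon m_+(v)+\eta/2\le\hat m(v)\le m_-(v).\tag{2}$$

**Applying privacy.** For records $x,x'$, define
$$T_{x,x'}(v)=\frac{G_+(v,x)\,G_-(v,x')}{\hat m(v)}\in\Big[0,\frac{2K(x)K(x')}\eta\Big].$$
This test is efficient once $g(x)$ and $g(x')$ are hard-wired. Write $V_x$ for the value of $V$ when worker $i$ holds $x$, and draw $x,x'$ independently from $Q_\omega$. Then
$$\mathbb E\,G_+(V_x,x)\le\mathbb E\,T_{x,x'}(V_x)\le e^\varepsilon\,\mathbb E\,T_{x,x'}(V_{x'})+\frac{2\nu(\mathbb E_xK)^2}\eta\le\mathbb E\,G_-(V_{x'},x')+\mathrm{negl}.$$
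The first step averages over $x'$ and uses the upper bound in (2). The second is CompDP for each fixed pair. The third averages over $x$ and uses the lower bound in (2).

Thus $\mathbb E\,G(V_x,x)\le\mathrm{negl}$, that is, $\mathbb E\,F(V_x,x)\le\mathcal V_1(\omega)+\eta+\mathrm{negl}$. Average over $\omega$ and the other records. The lemma follows because $\eta$ was an arbitrary inverse polynomial. ∎

*Proof of Theorem 4.1.* By fixing its coins and projecting, we may assume that $D$ is deterministic and $\|D\|\le n$. Let $V_i(\omega,\Pi)=\mathbb E_r[r_iD(\omega,\Pi,r)]$. Since $r$ is independent of the records and of $(\omega,\Pi)$,
$$\mathbb E\langle D,U_r\rangle=\sum_i\mathbb E\langle V_i,\psi(x_i)\rangle .$$
Bessel's inequality gives $\mathbb E_r\|D\|^2\ge\sum_i\|V_i\|^2$. Therefore
$$\mathbb E\big[2\langle D,U_r\rangle-\|D\|^2\big]\le\sum_i\mathbb E\big[2\langle V_i,\psi(x_i)\rangle-\|V_i\|^2\big].$$
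An average over $\lceil n^2/\eta^2\rceil$ fresh sign vectors approximates $V_i$ with mean squared error at most $\eta^2$. This approximation is efficient and changes each summand by $O(n\eta)$. Apply Lemma A.1 to it, with $\eta$ an arbitrary inverse polynomial. ∎

## B Secrecy Analysis: Proof of Theorem 4.2

### B.1 Supporting Lemmas

Let $W=A-B$. The variables $A,B,W,S$ are all bounded by $n$ in absolute value, and $\mathbb E_0W=0$.

**Lemma B.1.** *Under the hypotheses of Theorem 4.2:*

1. *$J\ge\mathcal V(\hat U)/d$ and $\sigma\ge\mathcal V(\hat U)/(2nd)$.*
2. *$\mathbb E_0S=\mathbb E_0[SAB]=0$ and $\mathbb E_0[SA]=\mathbb E_0[SB]=\sigma\sqrt J/2$.*
3. *Every efficient $h=h(Z)$ satisfies $\mathbb E_0[2hW-h^2]\le J/(1+\gamma)+\mathrm{negl}$.*

*Proof.* Let $c=\mathbb E_0[S(A+B)]$. Averaging over $j$ gives $2c-\sigma^2=\mathcal V(\hat U)/d$, so $c>0$. Item 1 follows from $c^2/\sigma^2\ge2c-\sigma^2$ and $c\le n\sigma$.

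Both $S$ and $SAB$ are odd in $\xi$, and $SW$ is odd in $r$. Hence all three have mean zero, which gives item 2.

For item 3, define a vector $D$ by $D_j=\mathbb E_\xi[\xi\,h(\omega,r,j,\xi,\Pi)]$. Then $\mathbb E_0[hW]=\mathbb E\langle D,U_r\rangle/d$ and $\mathbb E_0h^2\ge\mathbb E\|D\|^2/d$. Theorem 4.1 bounds the left side of item 3 by $n\mathcal V_1/d+\mathrm{negl}$. Finally, $n\mathcal V_1/d\le J/(1+\gamma)$ by item 1. ∎

The next lemma is the regularity lemma of Trevisan et al. (2009), with one added calibration condition.

**Lemma B.2.** *For every polynomial $s$ and inverse polynomial $\eta\le1$, there is a function $\bar h(Z)$ such that $|\bar h|\le2n$, $\mathbb E_0\bar h=0$,*
$$\mathbb E_0\bar h^2\le\frac J{1+\gamma}+2\eta+\mathrm{negl},$$
*and $|\mathbb E_0[(W-\bar h)\,T(Z)]|\le2\eta$ for every Boolean circuit $T$ of size $s$.*

*Proof.* Start from $h=0$ and apply either update below for as long as possible.

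- If $\pm\mathbb E_0[(W-h)T]>\eta$ for some $T$ of size $s$, replace $h$ by $h\pm\eta T$, clipped to $[-n,n]$.
- If $\mathbb E_0[(h-W)h]>\eta$, replace $h$ by $(1-\eta/n^2)h$.

Expanding the square shows that each update lowers $\mathbb E_0(W-h)^2$ by at least $\eta^2/n^2$. This quantity starts at most at $n^2$, so there are at most $n^4/\eta^2$ updates. Each adds polynomially many gates, so the final $h$ is efficient. By Lemma B.1,
$$\mathbb E_0h^2=\mathbb E_0[2hW-h^2]+2\,\mathbb E_0[(h-W)h]\le\frac J{1+\gamma}+2\eta+\mathrm{negl}.$$
The test $T=1$ gives $|\mathbb E_0h|\le\eta$. Take $\bar h=h-\mathbb E_0h$. ∎

### B.2 Proof of Theorem 4.2

By Lemma B.1, some polynomial $p\ge\lambda$ bounds $n$, $1/\sigma$ and $1/J$. Take $N=p^{20}$. The constant $t$ is chosen last, and $o(1)$ refers to $\lambda\to\infty$ with $t$ fixed. We have
$$N\tau^2=t^2/J,\qquad\tau n=o(1),\qquad N(\tau n)^3=o(1).\tag{3}$$
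Let $\mathbb P_{a,b}$ be the law of one trial given the signs. Its runs are independent, each with density $(1+\tau aA)(1+\tau bB)$ relative to $\mathbb P_0$. We also write $\mathbb P_0$ for the law of $N$ unbiased runs.

**Agreement.** By Lemma B.1, under $\mathbb P_{a,b}$ the variable $S/\sigma$ has mean $\tau\sqrt J(a+b)/2$. It has variance $1+o(1)$ and is bounded by $p^2$. By the Berry–Esseen theorem, the distribution function of $Y$ is within $o(1)$ of that of $\mathcal N(t(a+b)/2,1)$. For large $\lambda$,
$$0.68\le\mathbb P_{a,-a}[\text{accept}]\le0.69,\qquad\mathbb P_{a,a}[\text{accept}]\le\tfrac12e^{-(t-1)^2/2}+o(1).\tag{4}$$
Likewise $\mathbb P_0[\text{accept}]\ge0.68$. Thus some trial accepts except with negligible probability, and the outputs differ with probability at most $e_0=e^{-(t-1)^2/2}$.

**Reduction to an explicit experiment.** Rejected trials are independent of the accepted one. It therefore suffices to consider a deterministic polynomial-size eavesdropper who sees one trial. Let $C_a$ be the event that the trial accepts and she outputs $-a$. Both events are decided by circuits of some polynomial size $s$. Take $\bar h$ from Lemma B.2 with this $s$ and $\eta=N^{-2}$.

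Under $\mathbb P_{a,-a}$, a run has density $1+\tau aW-\tau^2AB$. Its $\chi^2$-divergence from the law with density $1+\tau aW$ is at most $2(\tau n)^4$. By (3) and Pinsker's inequality, replacing the first law by the second in all $N$ runs changes probabilities by $o(1)$.

Next replace the density $1+\tau aW$ by $1+\tau a\bar h$, one run at a time. With the other runs fixed, $C_a$ is a size-$s$ test of the remaining transcript. Each replacement thus changes its probability by at most $2\tau\eta$. Hence
$$\mathbb P_{a,-a}[C_a]=\mathbb E_0[L_a\mathbf 1_{C_a}]+o(1),\qquad L_a=\prod_{l=1}^N\big(1+\tau a\bar h(Z_l)\big).$$
The events $C_1$ and $C_{-1}$ partition the acceptance event, so
$$\sum_{a=\pm1}\mathbb P_{a,-a}[C_a]\ge\mathbb E_0\big[\mathbf 1_{\rm accept}\min(L_1,L_{-1})\big]-o(1).\tag{5}$$

**Overlap.** Since $\log(1+y)\ge y-y^2/2-|y|^3$ for $|y|\le1/2$, (3) gives
$$\log\min(L_1,L_{-1})\ge-\Big|\tau\sum_l\bar h(Z_l)\Big|-\frac{\tau^2}2\sum_l\bar h(Z_l)^2-o(1).$$
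By Lemma B.2, $N\tau^2\,\mathbb E_0\bar h^2\le t^2/(1+\gamma)+o(1)$. By Chebyshev's inequality, the absolute value above is at most $2t$ with $\mathbb P_0$-probability at least $3/4$. The variable $\tau^2\sum_l\bar h(Z_l)^2$ has variance at most $N(2\tau n)^4=o(1)$, so it concentrates around its mean.

Since $0.68-0.25>0.4$, with $\mathbb P_0$-probability at least $0.4$ the trial accepts and
$$\min(L_1,L_{-1})\ge w:=\exp\Big(-2t-1-\frac{t^2}{2(1+\gamma)}\Big).$$
By (4) and (5), conditioned on acceptance and agreement, the eavesdropper errs with probability at least $(0.4w-o(1))/1.38\ge w/4$.

**Amplification.** Because $\gamma>0$, a large enough constant $t$ satisfies $w/4>e^{-(t-1)^2/2}$. Fact 2.1 with $w_0=w/4$ completes the proof. ∎

## C Trade-off: Proofs of Corollaries 4.1 and 4.2

We use two observations. First, for every statistic $V$, the best multiple of $V$ has explained variance
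$$\big(\mathbb E\langle V,U\rangle\big)^2/\,\mathbb E\|V\|^2.\tag{6}$$
Second, if $\psi$ has covariance at most $I_d/d$ and $\varepsilon\le1$, then
$$\mathcal V_1\le\sinh^2(\varepsilon/2)/d\le(0.53\,\varepsilon)^2/d.\tag{7}$$
Indeed, given the output of a local randomizer, the posterior has density $w/\mathbb Ew$ relative to the prior, for some $w$ with values in $[1,e^\varepsilon]$. By Cauchy–Schwarz, the posterior mean of $\psi$ has squared norm at most $\operatorname{Var}(w)/(d(\mathbb Ew)^2)$. Moreover,
$$\operatorname{Var}(w)\le(e^\varepsilon-\mathbb Ew)(\mathbb Ew-1)\le\sinh^2(\varepsilon/2)\,(\mathbb Ew)^2.$$

*Proof of Corollary 4.1.* For item 1, suppose that $\mathbb E\|\hat\theta-\bar x\|^2\le\alpha^2$ on every dataset for all large $\lambda$, where $\alpha=0.1\min\{1,\sqrt{d/n}/\varepsilon\}$.

Draw $\omega=\mu$ uniformly from $[-1/\sqrt d,1/\sqrt d]^d$. Let $Q_\mu$ be the product distribution on $\mathcal X$ with mean $\mu$, and let $\psi(x)=x-\mu$. Here $\|\psi\|\le2$, which is harmless because rescaling $\psi$ rescales $\mathcal V$ and $\mathcal V_1$ equally.

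We use the fingerprinting identity (Bun et al., 2017). Write $u=\sqrt d\,\mu_j$ and $\phi(u)=\mathbb E[\hat\theta_j\mid\mu]$, with the other coordinates of $\mu$ fixed. Differentiating the likelihood gives $\sqrt d\,\mathbb E[\hat\theta_jU_j\mid\mu]=(1-u^2)\phi'(u)$. Integrating by parts over $u\in[-1,1]$ and summing over $j$ yields $\mathbb E\langle\hat\theta,U\rangle=2\,\mathbb E\langle\hat\theta,\mu\rangle$.

We have $\mathbb E\langle\bar x,\mu\rangle=\mathbb E\|\mu\|^2=1/3$ and $\mathbb E\|\bar x-\mu\|^2=2/(3n)$. Hence $V=\hat\theta-\mu$ satisfies
$$\mathbb E\langle V,U\rangle\ge\frac23-\frac{2\alpha}{\sqrt3}\ge0.551,\qquad\sqrt{\mathbb E\|V\|^2}\le\alpha+\sqrt{\frac2{3n}}\le\frac{0.917}\varepsilon\sqrt{\frac dn}.$$
By (6) and (7), a multiple of $V$ explains variance at least $0.36\,n\varepsilon^2/d\ge1.25\,n\mathcal V_1$. Theorem 4.2 then gives key agreement.

For item 2, the workers generate pairwise secrets by repeated key agreement. By a hybrid argument, the server cannot distinguish these secrets from independent uniform strings. Every efficient SecLDP algorithm with negligible $\delta$ therefore becomes $\varepsilon$-CompDP.

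In particular, the workers can send their records under one-time pads to worker 1. That worker releases the mean through the Gaussian mechanism with $\delta=e^{-\log^2\lambda}$, projected onto the unit ball. This gives the stated error. The correlated noise of Allouah et al. (2025) gives the same order without trusting any single worker. ∎

*Proof of Corollary 4.2.* Let the records be uniform on $\mathcal X$ and let $\psi(x)=x$. Randomized response on one coordinate gives $\mathcal V_1\ge\tanh^2(\varepsilon/2)/d$, and (7) gives $\mathcal V_1\le1/2$.

We first show that $\varrho_{\rm loc}\le1/\mathcal V_1-1$. Let $R$ be a local randomizer with posterior mean $m(R)$, and put $v=\mathbb E\|m(R(x))\|^2>0$. On input $x$, draw a uniform signed permutation matrix $\Gamma$ and output $\Gamma^{-1}m(R(\Gamma x))$.

Since $\Gamma x$ is uniform, this output has second moment $v$ and expected inner product $v$ with $x$. Its mean is fixed by every signed permutation that fixes $x$, so it is a multiple of $x$, namely $vx$. Dividing by $v$ gives an unbiased estimate with variance $1/v-1$. Now let $v$ tend to $\mathcal V_1$.

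For the given algorithm, unbiasedness yields $\mathbb E\langle\hat\theta,U\rangle=1$ and
$$\mathbb E\|\hat\theta\|^2\le\frac{1+(1-\gamma)(1/\mathcal V_1-1)}n\le\frac{1-\gamma/2}{n\mathcal V_1}.$$
By (6), a multiple of $\hat\theta$ explains variance at least $(1+\gamma/2)\,n\mathcal V_1$. Theorem 4.2 applies. ∎

## D Other Tasks and Setups: Proofs of Theorem 5.1 and Proposition 5.1

A *summary* is an efficient deterministic function of the public transcript whose range is a finite set independent of $\lambda$. The following lemma is a finite-alphabet version of the decorrelation theorem of Haitner et al. (2018), and follows their idea of choosing a nearly optimal forecaster. We write $H$ for entropy and $I$ for mutual information.

**Lemma D.1.** *Suppose that infinitely-often key agreement does not exist. Let an efficient protocol give Alice an output $O$ and Bob an output $O'$, both in fixed finite sets. For every $\rho>0$ and infinite set $\Lambda$, there are a summary $F$ and an infinite $\Lambda'\subseteq\Lambda$ such that every summary $D$ satisfies*
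$$\limsup_{\lambda\in\Lambda'}I(O;O'\mid F,D)\le\rho.$$

*Proof.* Let $\rho'\le\rho/2$ be a constant chosen below, and let $H_\star=\inf_F\liminf_{\lambda\in\Lambda}H(O,O'\mid F)$. Choose $F$ and an infinite $\Lambda'\subseteq\Lambda$ on which $H(O,O'\mid F)\le H_\star+\rho'$. Since $(F,D)$ is again a summary,
$$\limsup_{\lambda\in\Lambda'}I(O,O';D\mid F)\le\rho'.\tag{8}$$
The chain rule gives $I(O;O'\mid F,D)\le I(O;O'\mid F)+I(O,O';D\mid F)$. It thus suffices to show that $I(O;O'\mid F)\le\rho/2$ for all large $\lambda\in\Lambda'$.

Suppose this fails on an infinite subset. On fixed alphabets, mutual information is bounded and uniformly continuous, and it vanishes on product laws. So for each such $\lambda$ there are values $o,o'$ with
$$\mathbb E\,\big|\operatorname{Cov}(\mathbf 1_{O=o},\mathbf 1_{O'=o'}\mid F)\big|\ge c,$$
where $c>0$ depends only on $\rho$ and the alphabets of $O$ and $O'$. Let $\chi(F)$ be the sign of this covariance, and define
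$$A=\chi(F)\big(\mathbf 1_{O=o}-\mathbb P[O=o\mid F]\big),\qquad B=\mathbf 1_{O'=o'}-\mathbb P[O'=o'\mid F].$$
Alice can compute $A$, Bob can compute $B$, and $\mathbb E[AB]\ge c$. Since $\mathbb E[A\mid F]=0$, Pinsker's inequality and (8) give $|\mathbb E[AD]|\le\sqrt{2\rho'}+o(1)$ for every summary $D$ with $|D|\le1$.

Alice now draws a uniform sign $a$, and the parties execute the protocol $M=\lceil10/c^2\rceil$ times. After execution $l$, Alice publishes a random sign $\zeta_l$ with mean $aA_l$. Bob outputs the sign of $\sum_l\zeta_lB_l$. By Hoeffding's inequality, it equals $a$ with probability at least $0.99$.

Let $T(Z,\zeta)$ be an efficient test of one execution with transcript $Z$. Its acceptance probabilities under $a=1$ and $a=-1$ differ by $\mathbb E[A\,(T(Z,1)-T(Z,-1))]$. By a hybrid argument, the eavesdropper's distinguishing advantage over all executions is at most $M\sqrt{2\rho'}+o(1)$.

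Since $M$ does not depend on $\rho'$, we can choose $\rho'$ to make this at most $0.2$. She then errs with probability at least $0.39$ conditioned on agreement. Fact 2.1 yields infinitely-often key agreement, a contradiction. ∎

*Proof of Theorem 5.1.* Let $i_1,\dots,i_R$ be the order in which the workers speak. Let $\Pi_t$ consist of the server's coins and the first $t$ worker messages; the server's own messages are functions of these. Draw the dataset $X$ uniformly from $\mathcal X^n$ and fix $\rho>0$.

We define summaries $F_t$ of $\Pi_t$ backwards, starting with the output $F_R$. Given $F_t$, stop the protocol after $t-1$ worker messages. Let Alice play worker $i_t$ and let Bob play the others. Alice can compute $O=(X_{i_t},F_t)$ by preparing her next message without sending it. Bob holds $O'=X_{-i_t}$. Let $F_{t-1}$ be the summary given by Lemma D.1, and shrink the current infinite set of $\lambda$ accordingly.

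After all $R$ steps, apply the conclusion of the lemma at step $t$ with $D=(F_0,\dots,F_{t-2})$. On the final infinite set,
$$I(F_t;X_{-i_t}\mid X_{i_t},F_{<t})\le I(O;O'\mid F_{<t})\le\rho+o(1).\tag{9}$$

Define an algorithm $\mathcal B$ as follows. The server draws $F_0$ from its law, which does not depend on the data. At step $t$, worker $i_t$ draws $F_t$ from its conditional law given $(F_{<t},X_{i_t})$ and publishes it.

By the chain rule, the Kullback–Leibler divergence of the true law of $(X,F_0,\dots,F_R)$ from its law under $\mathcal B$ is the sum of the left sides of (9). By Pinsker's inequality, for large $\lambda$ the two laws of $(F_0,\dots,F_R)$ are within total variation distance $\beta'=|\mathcal X|^n\sqrt{R\rho}$ on every fixed dataset.

The true tuple $(F_0,\dots,F_R)$ is an efficient function of $\Pi$ with a fixed finite range. Every test of it is therefore efficient, so it is $(\varepsilon,\mathrm{negl})$-DP. Hence $\mathcal B$ is $\big(\varepsilon,(1+e^\varepsilon)\beta'+\mathrm{negl}\big)$-LDP. Taking $\rho$ small enough proves the theorem. ∎

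*Proof of Proposition 5.1.* Let $m_i=\mathbb E[\psi(x_i)\mid\omega,\Pi]$ and $c_{ii'}=\mathbb E\langle m_i,m_{i'}\rangle$. Given $\omega$, the map $x_i\mapsto\Pi$ is a local randomizer. Thus $c_{ii}\le\mathcal V_1$, and $c_{ii'}\le\mathcal V_1$ by Cauchy–Schwarz.

The conditional mean is the best estimator, so $\sum_{i,i'}c_{ii'}\ge\mathcal V(\hat U)$. Some worker $i$ therefore has $\sum_{i'}c_{ii'}\ge(k+\gamma)\mathcal V_1$. At least $k$ workers $i'\ne i$ must then have $c_{ii'}\ge\gamma\mathcal V_1/n$, since otherwise this sum would be smaller.

To send a sign $a$ to such a worker, execute $\mathcal A$ on fresh synthetic records. The server publishes its view and a uniform coordinate $j$. Worker $i$ publishes a sign $\zeta$ with mean $a\,(\psi(x_i)-m_i)_j/2$. Given $(\omega,\Pi,j)$, this sign is uniform for either value of $a$, so the server learns nothing about $a$.

The records are independent given $\omega$, so $\mathbb E\langle\psi(x_i)-m_i,\psi(x_{i'})-m_{i'}\rangle=-c_{ii'}$. Worker $i'$ can therefore compute $\zeta\,(\psi(x_{i'})-m_{i'})_j$, which is bounded by $2$ and has mean $-a\,c_{ii'}/(2d)$. By Hoeffding's inequality, the stated number of independent executions recovers $a$ with probability $1-\beta$. ∎
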